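# A short proof of the subdifferential characterization of φ-regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a lower semicontinuous function on an Asplund space and let $\bar x^*$ be a Fréchet subgradient of $f$ at $\bar x$. Ngai & Théra (2007) characterized φ-regularity of $f$ at $\bar x$ for $\bar x^*$ by two conditions: a lower estimate of $f$ at $\bar x$, and φ-submonotonicity of a localization of the Fréchet subdifferential. We give a short proof of this theorem, with one application of Ekeland's principle and one of Fabian's sum rule. The proof also shows that the first condition can be omitted.

**Keywords:** φ-regularity, prox-regularity, Fréchet subdifferential, submonotonicity, Asplund space, Minty test.

## 1. Introduction and preliminaries

Poliquin & Rockafellar (1996) showed that prox-regularity of a function on $\mathbb R^n$ at a proximal subgradient amounts to hypomonotonicity of a localization of its subdifferential. Bernard & Thibault (2004, 2005) carried this result to infinite dimensions. Ngai & Théra (2007, Theorem 4) then replaced the square of the norm by a general convex modulus φ, in the setting of Asplund spaces.

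The hard implication leads from submonotonicity to regularity. Ngai & Théra, following Bernard & Thibault (2004), penalize $f$ by $\varphi(t\|\cdot-u\|)$, where $u$ is the point at which the subgradient inequality is sought. They take $t$ large to confine a minimizing sequence of Ekeland points, apply the fuzzy sum rule at each of these points, and prove that the sequence converges to $u$.

A related line of work concerns the global Minty test: if $\langle x^*,x-u\rangle\ge0$ for all subgradients $x^*$ at all points $x$, then $u$ is a minimizer. Jules & Lassonde (2014) derive it from a mean value inequality. Ivanov & Zlateva (2017, 2019) add a convex slack or barrier function, use its subgradient inequality, and again prove that a minimizing sequence converges to $u$. The barrier of their 2019 paper has unbounded slope, so it does not keep subgradients inside a prescribed localization.

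Our aim is a simpler proof of the theorem of Ngai & Théra. From the works above we take the idea of applying Ekeland's principle and a sum rule to a convexly penalized function. The simplification comes from two extra terms in the penalty.

- A term $\kappa(\|x-u\|-R)^+$, a small multiple of the distance to a ball as in the exact penalization of Clarke (1983), confines the Ekeland point. It does not involve φ, so no growth estimate for φ and no enlargement of $t$ is needed.
- A term $2\varepsilon\|x-u\|$ outweighs the error in Ekeland's principle. A single Ekeland point then gives a contradiction, so there is no minimizing sequence whose convergence has to be proved.

As a by-product, the Fréchet subgradient property at the reference point suffices, and the constant of submonotonicity is preserved. For monotone and hypomonotone localizations in $\mathbb R^n$, refinements of this kind are due to Rockafellar (2019 and preprint). For the monotone case in infinite dimensions, see Khanh, Khoa, Mordukhovich & Phat (2023).

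The rest of this section fixes notation and states the two classical tools. Section 2 proves a local Minty test, and Section 3 deduces the characterization.

Throughout, $X$ is an Asplund space with dual $X^*$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$, and $s^+:=\max\{s,0\}$. For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $x$, the *Fréchet subdifferential* $\partial^Ff(x)$ consists of those $x^*\in X^*$ for which
$$\liminf_{y\to x}\frac{f(y)-f(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge0 .$$
It is empty when $f(x)=+\infty$. We use three elementary facts about it:

- adding a continuous affine function translates it by the linear part;
- its elements have norm at most $L$ if $f$ is $L$-Lipschitz near $x$;
- for a convex function it is the subdifferential of convex analysis.

**Theorem 1** (Ekeland, 1974). *Let $D\subset X$ be closed, let $g:D\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, let $g(y)<+\infty$ and let $\varepsilon>0$. Then there is $z\in D$ with $g(z)\le g(y)$ that minimizes $g+\varepsilon\|\cdot-z\|$ on $D$.*

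**Theorem 2** (Fabian, 1989; see also Mordukhovich, 2006, Theorem 2.33). *Let $h:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $z$, let $q$ be Lipschitz near $z$, and let $z$ be a local minimizer of $h+q$. Then there are $x_n\to z$, $v_n\to z$, $x_n^*\in\partial^Fh(x_n)$ and $v_n^*\in\partial^Fq(v_n)$ such that $h(x_n)\to h(z)$ and $\|x_n^*+v_n^*\|\to0$.*

## 2. A local Minty test

The next proposition turns a constant lower bound for a function into a lower bound that is exact at a given point. Only small subgradients at points of negative value are tested.

**Proposition 1.** *Let $\kappa,R>0$. Let $\omega:\mathbb R_+\to\mathbb R_+$ be convex, nondecreasing and $\kappa$-Lipschitz on $[0,2R]$, with $\omega(0)=0$. Let $h:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $h(u)=0$. Assume that*

*(a) $h\ge-\kappa R$ on $\overline B(u,2R)$;*

*(b) $\langle x^*,x-u\rangle\ge-\omega(\|x-u\|)$ whenever $x\in B(u,2R)$, $h(x)<0$, $x^*\in\partial^Fh(x)$ and $\|x^*\|<3\kappa$.*

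*Then $h(y)\ge-\omega(\|y-u\|)$ for all $y\in B(u,R)$.*

*Proof.* We may take $u=0$. Suppose that the conclusion fails at some $y\in B(0,R)$, and set
$$p(x):=\omega(\|x\|)+\kappa(\|x\|-R)^++2\varepsilon\|x\|,$$
where $\varepsilon\in(0,\kappa/3)$ is so small that $(h+p)(y)<0$. By (a) and Theorem 1, there is $z\in\overline B(0,2R)$ with $(h+p)(z)<0$ that minimizes $h+q$ on this ball, where
$$q:=p+\varepsilon\|\cdot-z\|.$$
The function $h+p$ vanishes at $0$, and by (a) it is nonnegative on the sphere $\|x\|=2R$. Hence $0<\|z\|<2R$. Also $h(z)<0$, because $p\ge0$.

The function $q$ is convex, it is Lipschitz on the ball with constant $2\kappa+3\varepsilon<3\kappa$, and
$$q(z)-q(0)=p(z)-\varepsilon\|z\|\ge\omega(\|z\|)+\varepsilon\|z\|. \tag{1}$$
Take the sequences given by Theorem 2 at $z$. For large $n$ we have $\|v_n^*\|\le2\kappa+3\varepsilon$, and therefore $\|x_n^*\|<3\kappa$. We also have $\|x_n\|<2R$ and $h(x_n)<0$ for large $n$. So (b) and the convexity of $q$ give
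$$\omega(\|x_n\|)\ge\langle-x_n^*,x_n\rangle=\langle v_n^*,v_n\rangle+o(1)\ge q(v_n)-q(0)+o(1). \tag{2}$$
In the limit, $\omega(\|z\|)\ge q(z)-q(0)$. Since $z\ne0$, this contradicts (1). ■

## 3. Subdifferential characterization of φ-regularity

We recall the definitions of Ngai & Théra (2007). Let $\mathcal C$ be the class of convex, strictly increasing, continuously differentiable functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=\varphi'(0)=0$. Such functions tend to $+\infty$ at infinity.

Given $\bar x^*\in\partial^Ff(\bar x)$ and $\delta>0$, the *$f$-attentive $\delta$-localization* $T_\delta$ of $\partial^Ff$ has graph
$$\operatorname{gph}T_\delta:=\{(x,x^*):\ x^*\in\partial^Ff(x),\ \|x-\bar x\|<\delta,\ |f(x)-f(\bar x)|<\delta,\ \|x^*-\bar x^*\|<\delta\}.$$
This corresponds to the maximum norm on $X\times\mathbb R$. An equivalent norm would only change the radii below.

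The function $f$ is *φ-regular at $\bar x$ with respect to $\bar x^*$* if, for some $t,\rho>0$,
$$f(y)\ge f(u)+\langle u^*,y-u\rangle-\varphi(t\|y-u\|)\quad\text{for all }(u,u^*)\in\operatorname{gph}T_\rho,\ y\in B(\bar x,\rho). \tag{3}$$
The operator $T_\delta$ is *φ-submonotone* if, for some $t>0$,
$$\langle x^*-u^*,x-u\rangle\ge-\varphi(t\|x-u\|)\quad\text{for all }(x,x^*),(u,u^*)\in\operatorname{gph}T_\delta. \tag{4}$$

The equivalence of (i) and (ii) below is Theorem 4 of Ngai & Théra (2007).

**Theorem 3.** *Let $X$ be an Asplund space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $\varphi\in\mathcal C$, $\bar x\in\operatorname{dom}f$ and $\bar x^*\in\partial^Ff(\bar x)$. The following are equivalent:*

*(i) $f$ is φ-regular at $\bar x$ with respect to $\bar x^*$;*

*(ii) there are $t_0,\delta_0>0$ such that $T_{\delta_0}$ is φ-submonotone and*
$$\langle\bar x^*,y-\bar x\rangle\le f(y)-f(\bar x)+\varphi(t_0\|y-\bar x\|)\quad\text{for all }y\in B(\bar x,\delta_0);$$

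*(iii) $T_\delta$ is φ-submonotone for some $\delta>0$.*

*Moreover, if (4) holds for some $t,\delta>0$, then (3) holds with the same $t$ and some $\rho>0$.*

*Proof.* $(i)\Rightarrow(ii)$. Take $t_0=t$ and $\delta_0=\rho$. The inequality in (ii) is (3) at $(\bar x,\bar x^*)$. For two elements of $\operatorname{gph}T_\rho$, adding the two corresponding instances of (3) gives
$$\langle x^*-u^*,x-u\rangle\ge-2\varphi(t\|x-u\|)\ge-\varphi(2t\|x-u\|),$$
since φ is convex and $\varphi(0)=0$.

$(ii)\Rightarrow(iii)$ is immediate.

$(iii)\Rightarrow(i)$. Assume (4), and put
$$\omega(s):=\varphi(ts),\qquad\kappa:=\delta/4,\qquad\bar a(x):=f(\bar x)+\langle\bar x^*,x-\bar x\rangle.$$
Since $\omega'$ is continuous with $\omega'(0)=0$, and $\bar x^*\in\partial^Ff(\bar x)$, we can fix $R>0$ so small that $\omega'\le\kappa$ on $[0,2R]$, $R(3+\kappa+3\|\bar x^*\|)<\delta$, and
$$f\ge\bar a-\kappa R/2\quad\text{on }D:=\overline B(\bar x,3R). \tag{5}$$
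Next fix $0<\rho<\min\{\kappa,R/2\}$ with $\rho(1+4R+\|\bar x^*\|)\le\kappa R/2$.

Let $(u,u^*)\in\operatorname{gph}T_\rho$ and $a(x):=f(u)+\langle u^*,x-u\rangle$. For $x\in D$,
$$|a(x)-\bar a(x)|=|f(u)-f(\bar x)+\langle u^*-\bar x^*,x-u\rangle+\langle\bar x^*,\bar x-u\rangle|\le\kappa R/2. \tag{6}$$
We apply Proposition 1 to $h:=f-a$, which vanishes at $u$. Since $\overline B(u,2R)\subset D$, condition (a) follows from (5) and (6).

Now let $x,x^*$ be as in (b). Then $f(x)<a(x)$, so (5) and (6) give $|f(x)-\bar a(x)|\le\kappa R/2$. Consequently
$$\|x-\bar x\|\le3R<\delta,\qquad|f(x)-f(\bar x)|\le\kappa R/2+3R\|\bar x^*\|<\delta,\qquad\|x^*+u^*-\bar x^*\|<4\kappa=\delta.$$
As $x^*+u^*\in\partial^Ff(x)$, both $(x,x^*+u^*)$ and $(u,u^*)$ belong to $\operatorname{gph}T_\delta$. Inequality (4) for these two pairs is exactly the inequality in (b).

Proposition 1 therefore gives $f(y)\ge a(y)-\varphi(t\|y-u\|)$ on $B(u,R)$, which contains $B(\bar x,\rho)$. This is (3), with the same $t$. ■

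**Remark 1.** A small change in the proof improves the modulus: under (4), the term $\varphi(t\|y-u\|)$ in (3) can be replaced by $\psi(\|y-u\|)$, where
$$\psi(s):=\int_0^s\frac{\omega(r)}{r}\,dr\le\omega(s),\qquad\omega(r)=\varphi(tr).$$
Indeed, $\psi$ is convex, nondecreasing and $\kappa$-Lipschitz on $[0,2R]$, and $s\psi'(s)=\omega(s)$. In the proof of Proposition 1, put $\psi$ in place of $\omega$ in the conclusion and in the definition of $p$. In (2), use instead $(1-\theta)\langle v_n^*,v_n\rangle\ge q(v_n)-q(\theta v_n)$ with $0<\theta<1$. Letting $n\to\infty$ gives
$$\omega(\|z\|)\ge\frac{q(z)-q(\theta z)}{1-\theta}\ge\frac{\psi(\|z\|)-\psi(\theta\|z\|)}{1-\theta}+\varepsilon\|z\|,$$
and letting $\theta\uparrow1$ gives the same contradiction as before. For $\omega(s)=cs^2$ we obtain $\psi(s)=cs^2/2$. The function $f(x)=-cx^2/2$ on $\mathbb R$ shows that this constant cannot be lowered.

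## References

Bernard, F. and Thibault, L. (2004) Prox-regularity of functions and sets in Banach spaces. *Set-Valued Anal.* **12**, 25–47.

Bernard, F. and Thibault, L. (2005) Prox-regular functions in Hilbert spaces. *J. Math. Anal. Appl.* **303**, 1–14.

Clarke, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

Ekeland, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

Fabian, M. (1989) Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolinae* **30**, 51–56.

Ivanov, M. and Zlateva, N. (2017) Maximal monotonicity of the subdifferential of a convex function: a direct proof. *J. Convex Anal.* **24**, 1307–1311.

Ivanov, M. and Zlateva, N. (2019) Barrier functions in the subdifferential theory. arXiv:1904.00174.

Jules, F. and Lassonde, M. (2014) Subdifferential test for optimality. *J. Global Optim.* **59**, 101–106.

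Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S. and Phat, V.T. (2023) Variational and strong variational convexity in infinite-dimensional variational analysis. arXiv:2309.13779.

Mordukhovich, B.S. (2006) *Variational Analysis and Generalized Differentiation. I. Basic Theory.* Springer, Berlin.

Ngai, H.V. and Théra, M. (2007) φ-regular functions in Asplund spaces. *Control and Cybernetics* **36** (3).

Poliquin, R.A. and Rockafellar, R.T. (1996) Prox-regular functions in variational analysis. *Trans. Amer. Math. Soc.* **348**, 1805–1838.

Rockafellar, R.T. (2019) Variational convexity and the local monotonicity of subgradient mappings. *Vietnam J. Math.*, doi:10.1007/s10013-019-00339-5.

Rockafellar, R.T. (preprint) Derivative tests for prox-regularity and the modulus of convexity. University of Washington.
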